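# Level bundle methods that compete with the best cuts for convex MINLP problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many oracle calls are needed on a convex mixed-integer problem for which a few cuts would have been enough. Suppose that $m$ cuts, chosen with full knowledge of the problem, prove a lower bound with margin $2\varepsilon$. We give a randomized level bundle method that does not know $m$ and attains this bound, or else solves the problem to the prescribed tolerance, after $n(2m)^{O(1+GD/\varepsilon)}$ expected oracle calls. Here $n$ is the number of variables, $D$ bounds the diameter of the mixed-integer set, and $G$ bounds the subgradients on its convex hull. The oracle must accept fractional points. If the gradients are $L$-Lipschitz, the exponent of the same method drops to $O(1+\sqrt{LD^2/\varepsilon})$, at the price of a factor polynomial in $GD/\varepsilon$. For smooth $\sigma$-strongly convex functions with known constants and condition number $\kappa$, a variant has exponent $O(\kappa)$ and is polynomial in $n$ and $G^2/(\sigma\varepsilon)$. In high dimension, and for $m$ at least a fixed power of the exponent, no randomized cutting-plane method improves any of the three exponents by more than a constant factor.

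**Keywords** Mixed-integer programming · Cutting-plane method · Level bundle method · Oracle complexity

## 1 Introduction

In many mixed-integer nonlinear programming (MINLP) models, one function evaluation requires a simulation or the solution of a large auxiliary problem. The number of evaluations is then the relevant cost. We study this cost for

$$f_{\min}:=\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex and given by an oracle, and $X$ is a known compact mixed-integer set.

Outer approximation [8] and the extended cutting-plane method [23] collect linearizations, or *cuts*, and solve mixed-integer linear programs (MILP) built from them. To save oracle calls, de Oliveira [7] regularized these subproblems in the manner of level bundle methods [17, 21]; see also [16]. The methods of [7] converge, and they solve the test problems with far fewer evaluations than branch-and-bound. No bound on the number of evaluations is given there. Rules for choosing good cuts, such as [18, 5], have the same purpose.

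Worst-case analysis says little about whether this purpose is achieved. With $p$ integer variables, every method needs $\Omega(2^p)$ calls on some instance, and centerpoint methods match this up to polynomial factors [4, 3]. There are also simple instances on which every outer approximation needs exponentially many cuts [13]. Yet the experiments in [7] usually end after tens or hundreds of calls, so those problems do have small sets of decisive cuts. This suggests the following question.

*If $m$ well-chosen cuts would suffice for a given problem, how many oracle calls does it take to do as well without knowing them?*

We give an answer in terms of $m$, in the notation of the abstract.

| Functions | Oracle calls | Exponent $q$ |
|---|---|---|
| convex | $n\,(2m)^{O(q)}$ | $1+GD/\varepsilon$ |
| $\nu$-Hölder gradients, constant $L$ | $n\,\mathrm{poly}(GD/\varepsilon)\,(2m)^{O(q)}$ | $1+D(L/\varepsilon)^{1/(1+\nu)}$ |
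| $L$-smooth, $\sigma$-strongly convex | $n^2\,\mathrm{poly}(G^2/(\sigma\varepsilon))\,(2m)^{O(q)}$ | $\kappa=L/\sigma$ |

The table counts expected calls until a bound that $m$ cuts prove with margin $2\varepsilon$ is attained, or the stopping test is met. If $m$ cuts give a master problem that is accurate at all its near-optimal points, it also counts the calls needed to solve (1). The exponents do not depend on the dimension or on the number of integer variables. Thus, at fixed relative accuracy, one method is within a polynomial of the best cut selection on every instance. For fixed $\kappa$, the dependence on $1/\varepsilon$ is polynomial too. Each exponent is optimal up to a constant factor, in high dimension and for $m$ at least a fixed power of $q$.

The first two rows come from a single method that retains the level sets of [7]. Its stability center is random, and the projection of the center onto the level set is replaced with a weighted average. The resulting points are fractional, and this cannot be avoided: the methods of [7, 23] can need $e^{\Omega(n)}$ calls when $m=2$.

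The closest earlier results that we know concern learning an intersection of $m$ halfspaces with margin $\gamma$ from labeled examples. The algorithms of [14, 11] return non-polyhedral classifiers, which provide no cuts; the one in [11] has complexity $m^{O(1/\gamma)}$. Gottlieb et al. [12] find a polyhedron, with an exponent of order $\gamma^{-2}\log(1/\gamma)$. Patel and Vempala [19] find one in time $\mathrm{poly}(m,1/\gamma)\exp(O(\sqrt{n\log(1/\gamma)\log m}))$, which is subexponential in $n$ and is the better kind of bound for very small margins. In (1) there are no labeled examples, each cut must be valid for an unknown function, and the cuts must exclude every point of a level set.

Several tools are borrowed. The idea that a Gaussian perturbation saves a square root in the exponent appears in Rothvoss's proof of Lovett's bound in communication complexity [20]. Our averages are the posterior means of stochastic localization [10, 9]. Mean width serves as a potential in nested convex body chasing [6]. The lower bound uses a block covering of the sphere as in [15], and an argument with a ball in the tradition of [2].

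Section 2 defines the benchmark and the general algorithm, and reduces its analysis to the search for one good cut. Section 3 gives two such searches and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 closes with some comments.

## 2 General considerations and algorithm

We assume that (1) is feasible, and we put $c\equiv-1$ if there is no constraint. Norms are Euclidean, and $C$ denotes absolute constants. Let $D>0$ be a known upper bound on the diameter of $X$. Let $G>0$ bound the norms of all subgradients of $f$ and $c$ on $\operatorname{conv}X$. Given tolerances $\varepsilon,\delta_{\rm Tol}>0$, set

$$\Gamma:=2+6GD/\varepsilon .$$

At a point $y$, the oracle returns the values of $f$ and $c$ and one subgradient of each. It thus provides one linearization of each function. We write $\check f$ and $\check c$ for the maxima of the linearizations obtained so far. With a current lower bound $f_{\rm low}\le f_{\min}$, the level and the level set are

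$$f_{\rm lev}:=f_{\rm low}+\varepsilon,\qquad \mathbb X:=\{x\in X:\ \check f(x)\le f_{\rm lev},\ \check c(x)\le 0\}. \tag{2}$$

If $\mathbb X$ is empty, then $f_{\rm lev}<f_{\min}$. As in [7, 21], optimality is measured by

$$F_\lambda(x):=\max\{f(x)-\lambda,\ c(x)\}.$$

A point $x\in X$ with $F_{f_{\rm low}}(x)\le\delta_{\rm Tol}$ is a $\delta_{\rm Tol}$-solution: it satisfies $f(x)\le f_{\min}+\delta_{\rm Tol}$ and $c(x)\le\delta_{\rm Tol}$.

We now define the benchmark. A *bundle* $\mathcal B$ is a nonempty finite family of affine functions, each designated as a minorant of $f$ or of $c$ on $\operatorname{conv}X$. Let $F^{\mathcal B}_\lambda$ be the maximum of $h-\lambda$ over its minorants $h$ of $f$ and of $h$ over its minorants $h$ of $c$.

**Definition 1** Let $t\le f_{\min}$. A bundle $\mathcal B$ is *sufficient for $t$* if, for all $\lambda\le t$ and $x\in X$,

$$F^{\mathcal B}_\lambda(x)<2\varepsilon\quad\Longrightarrow\quad F_\lambda(x)\le\delta_{\rm Tol}. \tag{3}$$

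The least size of such a bundle is denoted by $m(t)$.

*Remark 1* The definition covers three situations.

(a) If $F_t^{\mathcal B}\ge2\varepsilon$ on $X$, we say that $\mathcal B$ *proves the bound $t$ with margin $2\varepsilon$*. Then (3) holds vacuously. In particular, $m(t)\le 2N$ if any method builds such a model in $N$ calls.

(b) Suppose that $X$ is covered by $N$ compact convex sets, on each of which $F_t\ge2\varepsilon$. The leaves of a branch-and-bound tree are an example. On each set, suitable linearizations of $f$ and $c$ at a minimizer of $F_t$ prove the same inequality. Hence $m(t)\le2N$.

(c) Suppose that, at every $x\in X$ with $F^{\mathcal B}_{f_{\min}}(x)<2\varepsilon$, the bundle underestimates $f$ by at most $\delta_{\rm Tol}-2\varepsilon$ and $c(x)\le\delta_{\rm Tol}$. Then $\mathcal B$ is sufficient for $f_{\min}$. By compactness, such a bundle exists whenever $\delta_{\rm Tol}>2\varepsilon$. □

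The algorithm calls a *cut search*, which will be specified in Section 3.

**Algorithm 1** (Level bundle method with a sampled level set)

**Step 0.** Call the oracle at some $x^0\in X$. Set $f_{\rm low}\leftarrow\min_X\check f$ and $k\leftarrow1$.

**Step 1.** Stop if $F_{f_{\rm low}}(x)\le\delta_{\rm Tol}$ for some point $x$ evaluated in Step 0 or Step 3, and return that point.

**Step 2.** Form (2). If $\mathbb X=\emptyset$, set $f_{\rm low}\leftarrow f_{\rm lev}$ and return to Step 1.

**Step 3.** Draw independent standard Gaussian vectors $\zeta^1,\dots,\zeta^k$ and compute $v^i\in\arg\max_{x\in\mathbb X}\langle\zeta^i,x\rangle$. Let $\mu$ be the empirical distribution of $v^1,\dots,v^k$. Call the oracle at $v^1$.

**Step 4.** Let $\phi$ be $f-f_{\rm lev}$ or $c$, each with probability $1/2$. Run the cut search on $(\phi,\mu)$.

**Step 5.** Add all new linearizations to the models, set $k\leftarrow k+1$ and return to Step 1.

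An *iteration* is a pass through Steps 3–5. If $X$ is described by linear and integrality constraints, the subproblems in Steps 0, 2 and 3 are MILPs. The maximizers in Step 3 are almost surely unique.

For $t\le f_{\min}$, we say that the algorithm has *reached $t$* once it has stopped or $f_{\rm low}>t$. Since $f_{\rm low}\le f_{\min}$ throughout, reaching $f_{\min}$ means stopping with a $\delta_{\rm Tol}$-solution.

### 2.1 Convergence analysis

We first state what is required of the cut search.

**Definition 2** The pair $(\phi,\mu)$ is *$\alpha$-separable* if $\mu\{h\ge\varepsilon\}\ge\alpha$ for some affine minorant $h$ of $\phi$ on $\operatorname{conv}X$. A cut search has *quality $(\alpha,p_0,p_1)$* if, on every $\alpha$-separable pair, it finds with probability at least $p_0$ a linearization $\ell$ of $\phi$ such that

$$\|\nabla\ell\|\le2G\qquad\text{and}\qquad\mu\{\ell\ge\varepsilon/4\}\ge p_1 .$$

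*Remark 2* Given an $\alpha$-separable pair, let $S$ be the set of sample points where $h\ge\varepsilon$. Then $\mu(S)\ge\alpha$ and $\phi\ge\varepsilon$ on $\operatorname{conv}S$. Let $z$ minimize $\phi$ over $\operatorname{conv}S$. By the optimality conditions, there is $a\in\partial\phi(z)$ such that $\ell_z(x):=\phi(z)+\langle a,x-z\rangle$ is at least $\varepsilon$ on $S$. □

Progress is measured by the Gaussian width $W(Y):=\mathbb E\max_{x\in Y}\langle\zeta,x\rangle$. For nonempty compact $Y\subset X$ we have $0\le W(Y)\le\sqrt n\,D$.

**Lemma 1** *Let $Y'\subset Y$ be nonempty compact sets. Let $\ell$ be affine, with $\|\nabla\ell\|\le2G$ and $\ell\le0$ on $Y'$. Suppose that the maximizer $v(\zeta)$ of $\langle\zeta,\cdot\rangle$ over $Y$ satisfies $\ell(v(\zeta))\ge\varepsilon/4$ with probability at least $p>0$. Then*

$$W(Y)-W(Y')\ge\frac{\varepsilon p^2}{24G}.$$

*Proof* The function $\ell$ is not constant, so $\{\ell\le0\}=\{x:\langle d,x\rangle\le b\}$ for a unit vector $d$. Let $s_Y$ and $s_{Y'}$ be the support functions, and let $A:=\{\zeta:\ell(v(\zeta))\ge\varepsilon/4\}$. For $\zeta\in A$,

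$$s_Y(\zeta+d)\ge s_Y(\zeta)+\langle d,v(\zeta)\rangle\ge s_Y(\zeta)+b+\frac{\varepsilon}{8G},\qquad s_{Y'}(\zeta+d)\le s_Y(\zeta)+b .$$

Hence the nonnegative function $s_Y-s_{Y'}$ is at least $\varepsilon/(8G)$ on $A+d$. The density of $N(d,I)$ with respect to $N(0,I)$ has second moment $e$. By the Cauchy–Schwarz inequality, $A+d$ therefore has standard Gaussian measure at least $p^2/e\ge p^2/3$. □

**Proposition 1** *Let $t\le f_{\min}$ and $m=m(t)<\infty$. If the cut search has quality $(1/(2m),p_0,p_1)$ with $p_1\le1/(2m)$, then Algorithm 1 reaches $t$ after at most $Cn\Gamma^2/(p_0p_1^2)$ iterations in expectation.*

*Proof* Consider an iteration $k$ with $f_{\rm low}\le t$, and condition on the past. Let $\pi$ be the common law of the points $v^i$. Halfspaces have Vapnik–Chervonenkis dimension $n+1$, so [22, Section 8.3] gives

$$\mathbb E\sup_H|\mu(H)-\pi(H)|\le C\sqrt{(n+1)/k},$$

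where $H$ runs over all halfspaces. Thus, for $k\ge k_0:=Cn/p_1^2$, with probability at least $1/2$ we have

$$\sup_H|\mu(H)-\pi(H)|\le p_1/2 . \tag{4}$$

Call the iteration *productive* if $v^1$ passes the stopping test, or if it finds a linearization $\ell$ of $\phi$ with $\|\nabla \ell\|\le2G$ and $\pi\{\ell\ge\varepsilon/4\}\ge p_1/2$. We claim that this has probability at least $p_0/4$ when $k\ge k_0$.

The claim is clear if $\pi\{F_{f_{\rm low}}\le\delta_{\rm Tol}\}\ge1/4$. Otherwise, let $\mathcal B$ be a bundle of size $m$ that is sufficient for $t$. By (3), $\pi\{F^{\mathcal B}_{f_{\rm low}}\ge2\varepsilon\}\ge3/4$. Hence some affine minorant of $f-f_{\rm lev}$ or of $c$ is at least $\varepsilon$ on a set of $\pi$-measure at least $3/(4m)$. Under (4), this set has $\mu$-measure at least $1/(2m)$. Step 4 selects the corresponding function with probability $1/2$, and the search then succeeds with probability at least $p_0$. Applying (4) to the cut that it finds proves the claim.

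We next count the productive iterations. Initially $f_{\min}-f_{\rm low}\le2GD$, so $f_{\rm low}$ takes at most $\Gamma$ values. While it stays fixed, the level sets are nested. By Lemma 1, a productive iteration either leads to a stop, empties the level set, or reduces its width by at least $\varepsilon p_1^2/(96G)$. Each value of $f_{\rm low}$ therefore accounts for at most

$$1+\frac{96\sqrt n\,GD}{\varepsilon p_1^2}\le\frac{16\sqrt n\,\Gamma}{p_1^2}$$

productive iterations. The expected number of iterations is at most $k_0+64\sqrt n\,\Gamma^2/(p_0p_1^2)$. □

## 3 Obtaining new iterates: two cut searches

By Remark 2, a good cut exists at a point of $\operatorname{conv}S$. The difficulty is that the set $S$ is unknown.

### 3.1 Random stability centers and soft projections

For a finitely supported distribution $\mu$, a stability center $\hat x$ and a parameter $\beta>0$, define

$$\mu_{\hat x}(x):=\frac{\mu(x)e^{-\beta\|x-\hat x\|^2/2}}{\sum_{x'}\mu(x')e^{-\beta\|x'-\hat x\|^2/2}},\qquad y(\hat x):=\sum_x\mu_{\hat x}(x)\,x . \tag{5}$$

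We call $y(\hat x)$ the *soft projection* of $\hat x$. As $\beta\to\infty$, the weights concentrate on the sample points nearest to $\hat x$, which corresponds to the Euclidean rule of [7].

**Search A**

**Step 0.** Draw $J\ge1$ with $\mathbb P(J=i)=2^{-i}$. Let $y^0:=v^1$, and let $g^0\in\partial\phi(y^0)$ be given by the oracle. Perform Steps 1–3 for $j=1,\dots,J$.

**Step 1.** Set $\beta_j:=2^j/D^2$ and $\delta_j:=4^{J-j}\varepsilon/6$. Draw $v\sim\mu$ and $\xi\sim N(0,I)$, and set $\hat x:=v+\xi/\sqrt{\beta_j}$.

**Step 2.** Among the slabs $\{x:\ i\delta_j\le\langle g^{j-1},x\rangle<(i+1)\delta_j\}$ with $i\in\mathbb Z$, let $T$ be the one containing $v$.

**Step 3.** Let $y^j$ be the soft projection of $\hat x$ for $\mu(\cdot\,|\,T)$ and $\beta_j$. Call the oracle at $y^j$ to obtain $g^j\in\partial\phi(y^j)$.

The search makes two oracle calls on average, all in $\operatorname{conv}X$. Its only parameters are $\varepsilon$ and $D$.

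The first lemma is the key estimate. It says that a soft projection has a fair chance of nearly satisfying any fixed inequality that holds on a set of measure $\alpha$, without concentrating on too few points. Concentration is measured by $\chi(\hat x):=\sum_x\mu_{\hat x}(x)^2/\mu(x)$.

**Lemma 2** *Let the support of $\mu$ be finite, of diameter at most $D$. Let $B\ge2$, $\beta=B/D^2$ and $\hat x=v+\xi/\sqrt\beta$, with $v\sim\mu$ and $\xi\sim N(0,I)$ independent. Let $u$ be affine, $0<\alpha\le1/e$ and $\delta>0$, and suppose that*

$$\mu\{u\ge0\}\ge\alpha,\qquad \|\nabla u\|\,D\ln(1/\alpha)\le B\delta .$$

*Then, with probability at least $e^{-4B}$, both $u(y(\hat x))\ge-2\delta$ and $\chi(\hat x)\le e^{5B}$.*

*Proof* Let $A$ be the event $u(y(\hat x))\ge-2\delta$. We first show that $\mathbb P(A)\ge2e^{-4B}$. This is clear if $u\ge0$ on the support of $\mu$. Otherwise, $u\le\|\nabla u\|D\le B\delta$ on the support.

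Put $\tau:=\ln(1/\alpha)/\delta$, so that $\tau\|\nabla u\|D\le B$. Let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P$ is

$$Z:=e^{\tau u(\hat x)}\big/\,\mathbb E\,e^{\tau u(\hat x)} .$$

By Bayes' formula, $\mu_{\hat x}$ is the conditional law of $v$ given $\hat x$. Since $Z$ depends only on $\hat x$, the same is true under $\mathbb Q$. Hence $\mathbb E_{\mathbb Q}\,u(y(\hat x))=\mathbb E_{\mathbb Q}\,u(v)$.

Now $u(\hat x)=u(v)+\langle\nabla u,\xi\rangle/\sqrt\beta$ is a sum of independent terms. The function $\Lambda(\tau):=\ln\mathbb E\,e^{\tau u(v)}$ is convex and vanishes at $0$, so

$$\mathbb E_{\mathbb Q}\,u(v)=\Lambda'(\tau)\ge\frac{\Lambda(\tau)}{\tau}\ge\frac{\ln\alpha}{\tau}=-\delta .$$

It follows that $-\delta\le B\delta\,\mathbb Q(A)-2\delta(1-\mathbb Q(A))$, that is, $\mathbb Q(A)\ge1/(B+2)$. Independence also gives

$$\mathbb E Z^2=e^{\tau^2\|\nabla u\|^2/\beta}\;\frac{\mathbb E\,e^{2\tau u(v)}}{(\mathbb E\,e^{\tau u(v)})^2}\le e^{B}\,e^{\tau\|\nabla u\|D}\le e^{2B}.$$

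By the Cauchy–Schwarz inequality, $\mathbb P(A)\ge(B+2)^{-2}e^{-2B}\ge2e^{-4B}$.

It remains to bound $\chi$. Let $p_x$ be the density of $N(x,I/\beta)$ and $p:=\sum_x\mu(x)p_x$. Since $1/p\le\sum_{x'}\mu(x')/p_{x'}$,

$$\mathbb E\,\chi(\hat x)=\sum_x\mu(x)\int\frac{p_x^2}{p}\le\sum_{x,x'}\mu(x)\mu(x')\,e^{\beta\|x-x'\|^2}\le e^B .$$

Thus $\mathbb P(\chi(\hat x)>e^{5B})\le e^{-4B}$, and the lemma follows. □

We treat nonsmooth and smooth functions together through a radius $\rho>0$ within which a cut stays accurate. Assume that, for $\phi=f$ and $\phi=c$,

$$\phi(x')\le\phi(x)+\langle g,x'-x\rangle+\varepsilon\quad\text{whenever } x,x'\in\mathbb R^n,\ \|x'-x\|\le\rho,\ g\in\partial\phi(x). \tag{6}$$

The radius appears only in the analysis.

**Lemma 3** *Assume (6). Let $\ell_z$ be a linearization of $\phi$ at $z$ with slope $a$, let $\psi:=\phi-\ell_z$, and let $i\ge1$ be an integer.*

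*(a) If $\|y-z\|\le i\rho$, then $\psi(y)\le i^2\varepsilon$.*

*(b) If $\psi(y)\le i^2\varepsilon$ and $g\in\partial\phi(y)$, then $\|g-a\|\le2i\varepsilon/\rho$.*

*Proof* Take any $y$, any $g\in\partial\phi(y)$ and any $d$ with $\|d\|\le i\rho$. Put $u_j:=\phi(y+jd/i)-\phi(y)-j\langle g,d\rangle/i$. Then $u_0=0$ and $u_1\le\varepsilon$. Applying (6) at $y+jd/i$ in both directions gives $u_{j+1}-2u_j+u_{j-1}\le2\varepsilon$. Summing twice, we obtain

$$\phi(y+d)\le\phi(y)+\langle g,d\rangle+i^2\varepsilon .$$

Used at $z$ with the subgradient $a$, this is (a). For (b), we may assume $g\ne a$ and take $d=-i\rho(g-a)/\|g-a\|$. Then $0\le\psi(y+d)\le2i^2\varepsilon-i\rho\|g-a\|$. □

Each round of Search A will either find a good cut or halve our bound on the distance between $g^j$ and the unknown slope $a$. The slab neutralizes the part of $a$ that is already known, so that Lemma 2 is charged only for the remainder.

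**Theorem 1** *Assume (6) and let $q:=1+D/\rho$. Let $t\le f_{\min}$ and $m=m(t)<\infty$. Then Algorithm 1 with Search A reaches $t$ after at most*

$$n\,\Gamma^8\,(2m)^{Cq}$$

*oracle calls in expectation. For $t=f_{\min}$, this bounds the calls needed to stop with a $\delta_{\rm Tol}$-solution.*

*Proof* Let $\alpha:=1/(2m)$ and let $(\phi,\mu)$ be $\alpha$-separable. Take $S$, $z$, $a$ and $\ell_z$ from Remark 2, and put $\psi:=\phi-\ell_z\ge0$. Let $Q:=\lceil\log_2q\rceil$. We condition on $J$ being the least integer with

$$2^J\ge24\cdot2^Q\ln(2/\alpha). \tag{7}$$

This event has probability $2^{-J}$. Moreover, $J>Q$ and $2^J\le96q\ln(4m)$. Define

$$p_1:=\frac{\alpha\,e^{-5\cdot2^J}}{4\Gamma^3}.$$

Call round $j$ *successful* if its linearization $\ell$ of $\phi$ satisfies $\mu\{\ell\ge\varepsilon/4\}\ge p_1$. Let $I_j$ be the statement $\psi(y^j)\le4^{J-j}\varepsilon$. Since $D\le2^Q\rho$, Lemma 3(a) shows that $I_{J-Q}$ always holds.

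*Claim.* Let $J-Q<j\le J$ and suppose that $I_{j-1}$ holds. Then, with conditional probability at least $(\alpha/4)e^{-4\cdot2^j}$, either round $j$ is successful, or $j<J$ and $I_j$ holds.

Write $g:=g^{j-1}$ and $\delta:=\delta_j$. Lemma 3(b) gives $\|g-a\|\le2^{J-j+2}\varepsilon/\rho$. By (7),

$$\frac{\|g-a\|\,D\ln(2/\alpha)}{\delta}\le24\cdot2^Q\,2^{j-J}\ln(2/\alpha)\le2^j. \tag{8}$$

At most $GD/\delta+2\le\Gamma$ slabs meet $X$. Call a slab $T$ *good* if

$$\mu(T)\ge\frac{\alpha}{4\Gamma}\qquad\text{and}\qquad\mu(S\cap T)\ge\frac\alpha2\,\mu(T).$$

The other slabs contain a part of $S$ of measure at most $\alpha/4+\alpha/2$. Hence Step 2 selects a good slab with probability at least $\alpha/4$.

Condition on such a slab $T$, with index $i$. Then $v$ has law $\mu':=\mu(\cdot\,|\,T)$. Define

$$u(x):=\ell_z(x)-\varepsilon+(i+1)\delta-\langle g,x\rangle .$$

Its slope is $a-g$, and $\ell_z-\varepsilon\le u\le\ell_z-\varepsilon+\delta$ on $T$. In particular, $\mu'\{u\ge0\}\ge\alpha/2$. By (8), Lemma 2 applies to $\mu'$ with $B=2^j$ and with $\alpha/2$ in place of $\alpha$. Since $y^j\in T$, with probability at least $e^{-4\cdot2^j}$ we get

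$$\ell_z(y^j)\ge\varepsilon-3\delta\qquad\text{and}\qquad\chi(\hat x)\le e^{5\cdot2^j}.$$

Suppose first that $\phi(y^j)<\varepsilon/2$. Then

$$0\le\psi(y^j)<3\delta-\varepsilon/2=(4^{J-j}-1)\varepsilon/2,$$

so $j<J$ and $I_j$ holds.

Suppose next that $\phi(y^j)\ge\varepsilon/2$, and let $\ell$ be the linearization at $y^j$. The mean of $\ell$ under $\mu'_{\hat x}$ is $\phi(y^j)$, and $\ell\le\phi(y^j)+GD$ on $X$. Therefore the set $H:=\{\ell\ge\phi(y^j)-\varepsilon/4\}$ satisfies

$$\mu'_{\hat x}(H)\ge\frac{\varepsilon/4}{GD+\varepsilon/4}\ge\frac1\Gamma .$$

The Cauchy–Schwarz inequality gives $\mu'_{\hat x}(H)^2\le\chi(\hat x)\,\mu'(H)$. Hence $\mu(H)\ge\mu(T)\mu'(H)\ge p_1$. As $\ell\ge\varepsilon/4$ on $H$, the round is successful. This proves the claim.

Applying the claim to the last $Q$ rounds shows that Search A has quality $(\alpha,p_0,p_1)$ with

$$p_0=2^{-J}(\alpha/4)^Qe^{-8\cdot2^J}.$$

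Both $p_0$ and $\Gamma^3p_1$ are at least $(2m)^{-Cq}$. An iteration makes three oracle calls on average, independently of the past. Proposition 1 completes the proof. □

**Corollary 1** *In the setting of Theorem 1, but without assuming (6), the expected number of calls is at most $n(2m)^{C(1+GD/\varepsilon)}$. If the subgradients of $f$ and $c$ satisfy $\|g-g'\|\le L\|x-x'\|^\nu$ on $\mathbb R^n$ for some $\nu\in[0,1]$, then Theorem 1 holds with $q=1+D(L/\varepsilon)^{1/(1+\nu)}$.*

*Proof* Replace $f$ with $\inf_{x'\in\operatorname{conv}X}\{f(x')+G\|\cdot-x'\|\}$, and do the same for $c$. The new functions are convex and $G$-Lipschitz, and they agree with the old ones on $\operatorname{conv}X$. All oracle answers remain valid, so neither the run nor $m(t)$ changes. Now (6) holds with $\rho=\varepsilon/(2G)$, and $\Gamma^8\le2^{Cq}$. In the Hölder case, (6) holds with $\rho=(\varepsilon/L)^{1/(1+\nu)}$. □

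*Remark 3* Iteration $k$ solves $k$ MILPs in Step 3. In the proof of Proposition 1, the number of iterations beyond $k_0$ is dominated by a sum of independent geometric variables. The expected number of MILPs is therefore bounded by an expression of the same form as in Theorem 1, with $n^2\Gamma^{16}$ in place of $n\Gamma^8$. □

### 3.2 Well-conditioned functions

We now remove $\varepsilon$ from the exponent. Assume that $f$, and $c$ if it is present, are $\sigma$-strongly convex with $L$-Lipschitz gradients on $\mathbb R^n$. The constants $\sigma$, $L$ and $G$ are known, and the oracle may be called anywhere. If the constraint is absent, the search is skipped when $\phi=c$. Put

$$\kappa:=L/\sigma,\qquad\Theta:=2+\frac{G^2}{\sigma\varepsilon},\qquad\eta:=\frac{G}{24\Theta}.$$

By strong convexity we may take $D=2G/\sigma$, and then $\Gamma\le12\Theta$.

The search works with candidate cuts rather than points. For an affine function $h$, define

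$$\operatorname{ex}(h):=\max_{\mathbb R^n}(h-\phi),\qquad\operatorname{ex}_y(h):=h(y)-\phi(y)+\frac{\|\nabla\phi(y)-\nabla h\|^2}{2L}.$$

Smoothness gives $\operatorname{ex}_y(h)\le\operatorname{ex}(h)$ for every $y$. Thus $\operatorname{ex}_y(h)>0$ shows that $h$ is not a minorant of $\phi$ on $\mathbb R^n$.

Let $\|\nabla h\|\le G$. Apply the gradient method with step $1/L$ to $\phi-h$, starting from $v^1$. After $O(\kappa\ln\Theta)$ calls it gives a point $y=y[h]$ with $\|\nabla\phi(y)-\nabla h\|\le\eta$. Then $\|\nabla\phi(y)\|\le2G$, so $y$ is within $3G/\sigma$ of every point of $X$. Since $\eta^2/(2\sigma)\le\varepsilon/2304$ and $3\eta G/\sigma\le\varepsilon/8$, the linearization $\ell_y$ at $y$ satisfies

$$\operatorname{ex}(h)\le h(y)-\phi(y)+\varepsilon/16,\qquad\ell_y\ge h-\operatorname{ex}(h)-\varepsilon/8\ \text{ on }X. \tag{9}$$

The *grid* consists of the functions

$$h(x)=\phi(v^1)-i\varepsilon/32+\langle a',x-v^1\rangle .$$

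Here $i$ is an integer with $0\le i\le128\Theta$, and $a'$ belongs to an $\eta$-net of the ball of radius $G$, of size at most $(1+48\Theta)^n$. We say that $h$ *covers* $x$ if $h(x)\ge7\varepsilon/8$.

**Search B**

**Step 0.** Draw $\alpha=2^{-i}$, $i\ge1$, with probability $3\cdot4^{-i}$. Set $j:=\lceil\kappa\rceil$ and $p:=(\alpha/2)^{j+1}/(200\Theta)$. Let $\mathcal H$ be the set of grid functions that cover $\mu$-measure at least $\alpha$. Call a $j$-tuple of functions *thin* if the points covered by all its members have measure less than $p$.

**Step 1.** If $\mathcal H=\emptyset$, exit. Otherwise choose a sample point $x$ such that the set $\mathcal H_x\subset\mathcal H$ of functions covering $x$ has two properties: $|\mathcal H_x|\ge\alpha|\mathcal H|/2$, and at most a fraction $1/(200\Theta)$ of $\mathcal H_x^j$ is thin.

**Step 2.** Let $\bar h$ be the average of $\mathcal H_x$, and compute $y=y[\bar h]$. If the average of $\operatorname{ex}_y$ over $\mathcal H_x$ exceeds $\varepsilon/8$, delete from $\mathcal H$ all $h$ with $\operatorname{ex}_y(h)>0$ and return to Step 1.

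**Step 3.** Draw a tuple uniformly from $\mathcal H_x^j$ and let $\tilde h$ be its average. Compute $y[\tilde h]$ and exit.

Only oracle calls are counted here. The internal computation of this search is exponential in $n$.

**Theorem 2** *Under the assumptions of this subsection, let $t\le f_{\min}$ and $m=m(t)<\infty$. Then Algorithm 1 with Search B reaches $t$ after at most*

$$C\kappa\,n^2\,\Theta^7\,(8m)^{2\kappa+6}$$

*oracle calls in expectation.*

*Proof* *Step 1 is well defined.* The $\mu$-average of $|\mathcal H_x|/|\mathcal H|$ is at least $\alpha$. So the points with $|\mathcal H_x|\ge\alpha|\mathcal H|/2$ have measure at least $\alpha/2$. Let $\omega(x)$ be the fraction of tuples in $\mathcal H^j$ that are thin and lie in $\mathcal H_x^j$. Exchanging the order of summation gives $\sum_x\mu(x)\omega(x)\le p$. Hence one of the above points has $\omega(x)\le2p/\alpha$. For it, the thin fraction of $\mathcal H_x^j$ is at most $p(2/\alpha)^{j+1}=1/(200\Theta)$.

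*Cost of a search.* For a grid function $h$ and the point $y$ of Step 2, we have

$$h(y)\le\phi(v^1)+3G^2/\sigma,\qquad\phi(y)\ge\phi(v^1)-3G^2/\sigma,\qquad\|\nabla\phi(y)-\nabla h\|\le3G .$$

Thus $\operatorname{ex}_y(h)\le11\Theta\varepsilon$. A deletion therefore removes at least a fraction $1/(88\Theta)$ of $\mathcal H_x$, and so at least a fraction $\alpha/(176\Theta)$ of $\mathcal H$. The logarithm of the size of the grid is $O(n\ln\Theta)$, and $\mathbb E(1/\alpha)=3$. The search makes $O(\kappa n\Theta\ln^2\Theta)=O(\kappa n\Theta^2)$ calls on average.

*Quality.* Let $(\phi,\mu)$ be $1/(2m)$-separable. With probability at least $3/(16m^2)$, Step 0 draws $\alpha\in(1/(4m),1/(2m)]$. We condition on this value.

Take $S$, $z$ and $a$ from Remark 2, and a net point $a'$ within $\eta$ of $a$. The function $\phi(z)+\langle a',\cdot-z\rangle$ exceeds $\phi$ by at most $\eta^2/(2\sigma)\le\varepsilon/2304$. On $S$ it is at least $\varepsilon-\eta D\ge11\varepsilon/12$. At $v^1$ it is at least $\phi(v^1)-2GD$. Lowering it by a suitable constant between $\varepsilon/2304$ and $\varepsilon/2304+\varepsilon/32$ yields a grid function that minorizes $\phi$ and covers $S$. This function is never deleted, so the search reaches Step 3.

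Let $V$ be the average of $\|\nabla h-\nabla\bar h\|^2$ over $\mathcal H_x$ at that moment. The average of $\operatorname{ex}_y$ over $\mathcal H_x$ is at least $\bar h(y)-\phi(y)+V/(2L)$. The test in Step 2 and (9) then give

$$\operatorname{ex}(\bar h)+\frac V{2L}\le\frac{3\varepsilon}{16}.$$

We have $\operatorname{ex}(h)=\phi^*(\nabla h)+h(0)$, and the conjugate $\phi^*$ has a $1/\sigma$-Lipschitz gradient. Since $j\ge\kappa$,

$$\mathbb E\operatorname{ex}(\tilde h)\le\operatorname{ex}(\bar h)+\frac{V}{2\sigma j}\le\frac{3\varepsilon}{16}.$$

Also $\operatorname{ex}(\tilde h)\ge\tilde h(v^1)-\phi(v^1)\ge-4\Theta\varepsilon$. It follows that $\operatorname{ex}(\tilde h)\le\varepsilon/4$ with probability at least $1/(4+64\Theta)\ge1/(66\Theta)$.

With probability at least $1/(100\Theta)$, this inequality holds and the tuple is not thin. By (9), the linearization at $y[\tilde h]$ is then at least $\varepsilon/2$ on a set of measure at least $p$. Search B thus has quality $(1/(2m),p_0,p_1)$ with

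$$p_0=\frac1{Cm^2\Theta},\qquad p_1=\frac{(8m)^{-\kappa-2}}{200\Theta}.$$

Proposition 1 gives at most $Cn\Theta^5(8m)^{2\kappa+6}$ expected iterations. Multiplying by the expected cost of an iteration proves the theorem. □

## 4 Assessment of the bounds

We show that the exponents cannot be improved, even for binary problems without the constraint $c$. For a compact convex set $K$, let $d_K$ be the distance to $K$ and $P_K$ the projection onto $K$.

**Theorem 3** *Let $s\ge36$ and $b$ be integers with $3^b\ge s^2$. Put*

$$n=s^2b,\qquad m=s^23^b,\qquad r=\frac1{4s},\qquad X=\{\pm n^{-1/2}\}^n .$$

*Consider either of the following families of objective functions:*

*(i) $f_K=d_K^{1+\nu}/(1+\nu)$ for a fixed $\nu\in[0,1]$, with $\theta_0=0$ and $\theta_1=r^{1+\nu}/(1+\nu)$;*

*(ii) $f_K=\frac12\|\cdot\|^2+4s\,d_K^2$, with $\theta_0=r/2$ and $\theta_1=r$.*

*The oracle returns gradients, except that for $\nu=0$ it returns the subgradient $0$ on $K$. For every randomized method, which may query anywhere in $\mathbb R^n$, there is a convex compact set $K\ni0$ with two properties.*

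*(a) At most $m$ cuts prove that $\min_Xf_K\ge\theta_1$.*

*(b) With probability at least $9/10$, the model after $N=\lfloor m^{s/36}/10\rfloor$ calls satisfies $\min_X\check f\le\theta_0$. In case (i), on the same event, the answers also agree with a member of the family whose minimum over $X$ is $0$.*

*Proof* Split the coordinates into $s^2$ blocks of length $b$. In each block choose a maximal set of unit vectors with pairwise distances greater than $1$. By volume comparison, it has at most $3^b$ elements. Let $A$ be the union of these sets, so that $|A|\le m$. Every unit vector $x\in\mathbb R^n$ has a block of norm at least $1/s$. By maximality,

$$\max_{a\in A}\langle a,x\rangle\ge\frac1{2s}=2r. \tag{10}$$

Let $K_0$ be the ball of radius $\sqrt r$ about the origin. For an orthogonal matrix $U$, let

$$K_U:=\{y\in K_0:\ \langle Ua,y\rangle\le r\ \text{ for all }a\in A\}.$$

Since $d_{K_U}(y)\ge\langle Ua,y\rangle-r$, each function

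$$h_a(y):=\frac{r^{1+\nu}}{1+\nu}+r^\nu\big(\langle Ua,y\rangle-2r\big)$$

minorizes $d_{K_U}^{1+\nu}/(1+\nu)$. In case (i), (10) gives $\max_ah_a\ge\theta_1$ on $X$. In case (ii), use the cuts $8s\,h_a$ with $\nu=1$. Thus (a) holds for every $U$.

For (b), note that $m\le9^b$. This implies $m\le e^{sb/16}$ and $N\le e^{sb/16}/10$. Fix the random choices of the method, run it on $f_{K_0}$, and let $y_1,\dots,y_N$ be its queries. Draw $U$ uniformly from the orthogonal group.

A spherical cap $\{w:\langle w,d\rangle\ge\lambda\}$, with $\|d\|=1$ and $\lambda\ge0$, has normalized measure at most $e^{-n\lambda^2/2}$ [1, Lemma 2.2]. Hence

$$\mathbb P\big(P_{K_0}(y_i)\notin K_U\big)\le m\,e^{-nr/2}=m\,e^{-sb/8}.$$

With probability at least $9/10$, all $N$ projections therefore lie in $K_U$. In that case $P_{K_U}(y_i)=P_{K_0}(y_i)$ for all $i$. An oracle answer depends only on the query and its projection, so the runs on $f_{K_U}$ and $f_{K_0}$ coincide. Averaging over the random choices of the method, we find a fixed $U$ for which they coincide with probability at least $9/10$.

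It remains to examine the run on $f_{K_0}$. By Hoeffding's inequality, for each $i$ at most a fraction $e^{-nr/2}=e^{-sb/8}$ of the points $x\in X$ satisfy $\langle y_i,x\rangle>\sqrt r\,\|y_i\|$. So some $v\in X$ satisfies

$$\langle y_i,v\rangle\le\sqrt r\,\|y_i\|\qquad\text{for all }i\le N. \tag{11}$$

The cut at $y_i$ is at most $\theta_0$ on $K_0$, and its slope is a nonnegative multiple of $y_i$. By (11), it is at most $\theta_0$ at $v$. Thus $\check f(v)\le\theta_0$.

Finally, (11) shows that each $y_i$ has the same projection onto $K':=\operatorname{conv}(K_0\cup\{v\})$ as onto $K_0$. In case (i), the answers therefore agree with $f_{K'}$, which vanishes at $v$. □

*Remark 4* Take $\varepsilon=(\theta_1-\theta_0)/4$, $\delta_{\rm Tol}=3\varepsilon$ and $t=\theta_1-2\varepsilon$. Then $m(t)\le m$, and reaching $t$ produces a lower bound greater than $\theta_0$.

In case (i) we have $D=2$ and $G\le1$, and the subgradients are $\nu$-Hölder with constant $2$. Both exponents in Corollary 1 are $O(s)$ in their respective cases, the first for $\nu=0$ and the second for any $\nu$. In case (ii) we have $\sigma=1$ and $\kappa=8s+1$. The quantities $n$, $\Gamma$ and $\Theta$ are bounded by polynomials in $m$.

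Thus the upper bounds read $m^{O(s)}$, while Theorem 3 requires $m^{\Omega(s)}$ calls. In case (i) the lower bound applies to any valid inference from the oracle answers. In case (ii) it applies to bounds obtained from linear cuts. □

The last result explains why Section 3 leaves the set $X$.

**Proposition 2** *Let $X=(\{\pm n^{-1/2}\}^n\times\{0\})\cup\{(0,1)\}\subset\mathbb R^{n+1}$ and*

$$f(y,z)=\max\{\|y\|-\tfrac12,\ \tfrac14-z,\ z-1\},\qquad\varepsilon=\tfrac1{16},\qquad\delta_{\rm Tol}=\tfrac3{16}.$$

*Then $m(f_{\min})\le2$, and Algorithm 1 with Search A and $D=2$ stops after $O(n)$ expected calls. Any method that calls the oracle only in $X$, and whose lower bounds come from its cuts, needs at least $e^{n/21}$ calls to pass the same stopping test.*

*Proof* The optimal value is $0$, attained at $(0,1)$. The model $\max\{\frac14-z,\,z-1\}$ is exact at that point and equals $\frac14$ on the rest of $X$. It is therefore sufficient for $f_{\min}$, and Corollary 1 applies with $G=1$.

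Calls in $X$ return only the cuts $z-1$ and $\langle v,y\rangle-\frac12$, where $v\in\{\pm n^{-1/2}\}^n$. Stopping requires $\check f\ge-\frac3{16}$ on $X$. Hence every vertex $y$ of the cube must satisfy $\langle v,y\rangle\ge\frac5{16}$ for some evaluated $v$. By Hoeffding's inequality, one $v$ serves at most a fraction $e^{-25n/512}\le e^{-n/21}$ of the vertices. □

This applies to the extended cutting-plane method. It also applies to every choice of stability center and stability function in [7], when the initial lower bound is computed from a linearization.

## 5 Concluding remarks

We have compared the oracle calls of a level bundle method with the smallest number $m$ of cuts that would have sufficed, with a margin, on the same problem. The overhead is a power of $m$. Its exponent is of order $GD/\varepsilon$ for nonsmooth functions, $\sqrt{LD^2/\varepsilon}$ for smooth ones and $\kappa$ for well-conditioned ones. In the range of Theorem 3, these orders are optimal. The first two are attained by one method that needs no knowledge of $m$ or of the smoothness, and whose subproblems are MILPs over the usual level set.

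The constants in the exponents are large, and we make no claim about numerical performance. Two questions remain open. The lower bound requires $m$ to be at least a fixed power of the exponent, so the right dependence on $\varepsilon$ for a constant number of cuts is not determined. It is also unknown whether the bound of Theorem 2 can be attained with MILP subproblems alone.

## References

1. K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.
2. I. Bárány and Z. Füredi, *Computing the volume is difficult*, Discrete & Computational Geometry, 2 (1987), pp. 319–326.
3. A. Basu, H. Jiang, P. Kerger, and M. Molinaro, *Information complexity of mixed-integer convex optimization*, arXiv:2308.11153, 2023.
4. A. Basu and T. Oertel, *Centerpoints: a link between optimization and convex geometry*, SIAM Journal on Optimization, 27 (2017), pp. 866–889.
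5. W. Ben-Ameur and J. Neto, *Acceleration of cutting-plane and column generation algorithms: applications to network design*, Networks, 49 (2007), pp. 3–17.
6. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, *Chasing nested convex bodies nearly optimally*, in Proceedings of SODA, 2020.
7. W. de Oliveira, *Regularized optimization methods for convex MINLP problems*, research report, October 2014.
8. M. Duran and I. E. Grossmann, *An outer-approximation algorithm for a class of mixed-integer nonlinear programs*, Mathematical Programming, 36 (1986), pp. 307–339.
9. A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Transactions on Information Theory, 68 (2022).
10. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geometric and Functional Analysis, 23 (2013), pp. 532–569.
11. S. Goel and A. Klivans, *Learning neural networks with two nonlinear layers in polynomial time*, in Proceedings of COLT, 2019.
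12. L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch, *Learning convex polyhedra with margin*, arXiv:1805.09719, 2021.
13. H. Hijazi, P. Bonami, and A. Ouorou, *An outer-inner approximation for separable mixed-integer nonlinear programs*, INFORMS Journal on Computing, 26 (2014), pp. 31–44.
14. A. Klivans and R. Servedio, *Learning intersections of halfspaces with a margin*, Journal of Computer and System Sciences, 74 (2008), pp. 35–48.
15. M. Kochol, *Constructive approximation of a ball by polytopes*, Mathematica Slovaca, 44 (1994), pp. 99–105.
16. J. Kronqvist, D. E. Bernal, and I. E. Grossmann, *Using regularization and second order information in outer approximation for convex MINLP*, Mathematical Programming, 180 (2020), pp. 285–310.
17. C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Mathematical Programming, 69 (1995), pp. 111–147.
18. T. L. Magnanti and R. T. Wong, *Accelerating Benders decomposition: algorithmic enhancement and model selection criteria*, Operations Research, 29 (1981), pp. 464–484.
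19. S. Patel and S. Vempala, *Tight bounds for learning polyhedra with a margin*, arXiv:2604.14614, 2026.
20. T. Rothvoss, *A direct proof for Lovett's bound on the communication complexity of low rank matrices*, arXiv:1409.6366, 2014.
21. W. van Ackooij and W. de Oliveira, *Level bundle methods for constrained convex optimization with various oracles*, Computational Optimization and Applications, 57 (2014), pp. 555–597.
22. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
23. T. Westerlund and F. Pettersson, *An extended cutting plane method for solving convex MINLP problems*, Computers & Chemical Engineering, 19, Supplement 1 (1995), pp. 131–136.
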